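# A Universal Algorithm for Robust Logistic Regression and Other Gaussian Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider logistic regression with standard Gaussian covariates in $\mathbb R^p$, where an adversary may both delete and insert constant fractions of the samples. We propose a polynomial-time procedure, called TMS, that summarizes $O(p^k\log p)$ corrupted samples by a histogram of bounded dimension. We prove that this summary reproduces the guarantee of every statistical query (SQ) algorithm with sample size $p^{k+1-\alpha}$ and at most $\exp(p^{\alpha/(2k+2)})$ queries, provided that the guarantee holds at a slightly larger corruption level. The theorem covers every rotation-invariant task, in every model that is Gaussian outside boundedly many directions and whose link lies in a totally bounded family. For large constant $k$, it extends from SQ algorithms to all estimators. All parameters other than $p$ are treated as constants.

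When a fraction $\varepsilon$ of the samples is replaced, we obtain two sharp consequences. For logistic regression with a known link, we determine the leading constant of the optimal SQ error as $\varepsilon\to0$, for each $k$. For noiseless classification by halfspaces through the origin, the optimal breakdown point is exactly $1/3$. Every smaller fraction is tolerated in polynomial time, whereas SQ algorithms with sample size $p^{2-\alpha}$ already fail at $1/4$.

## 1 Introduction

Logistic regression (LR) predicts a label $y\in\{-1,+1\}$ from a covariate $x\in\mathbb R^p$ through the single number $\langle\beta^*,x\rangle$. A few corrupted samples can ruin its maximum likelihood estimate. Feng, Xu, Mannor and Yan [1] sought an efficient estimator that withstands a constant fraction of arbitrary outliers. They maximized a trimmed correlation, which needs no knowledge of the link function, and assessed the result by its error and its breakdown point.

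This raises the question of the *best* error and breakdown point that an efficient estimator can have. We study it for Gaussian covariates, against an adversary who may also delete authentic samples. As the benchmark for efficient computation we use the statistical query model.

We show that one procedure is optimal for all these questions at once. The Trimmed Moment Sketch (TMS) maximizes trimmed correlations with polynomials of degree $2k$. From $O(p^k\log p)$ corrupted samples it returns a histogram on a subspace of bounded dimension. For fixed $k$, fixed corruption levels and any fixed slack $\delta>0$, we prove the following.

- **Universality (Theorem 1).** Suppose that an SQ algorithm with sample size $p^{k+1-\alpha}$ solves a rotation-invariant task when the corruption levels are raised by $\delta$. Then the task can be solved from the histogram. This holds for all the Gaussian index models of Definition 1.
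- **Minimax error (Theorem 2).** For LR and classification with a known link, and for large constant $k$, a polynomial-time estimator matches every estimator with unlimited samples and time, up to the same slack.
- **Sharp values (Theorems 3 and 4).** When a fraction $\varepsilon$ is replaced, we find the exact constant in front of $\varepsilon\sqrt{\log(1/\varepsilon)}$ in the optimal SQ error of LR. We also find the optimal breakdown point of noiseless classification through the origin.

All proofs are in the supplementary material.

## 2 Related Works

Robust estimators for generalized linear and single-index models [2, 3, 4] bound the error by a power of $\varepsilon$, possibly with logarithms, up to unspecified constants. Gaussian halfspaces can be learned efficiently with error $O(\varepsilon)$ [5]. Blanc [6] determined the optimal prediction error of randomized classifiers. Klivans *et al.* [7] attain it efficiently for a known marginal, when the concept class has low-degree approximations. Their result overlaps with Theorem 1(b) for that prediction task. For parameter estimation, the classical minimum distance method is optimal within a factor of two [8].

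Moment matching as a source of SQ lower bounds is due to Diakonikolas, Kane and Stewart [9], building on [10]. They used it to show that a factor $\sqrt{\log(1/\varepsilon)}$ is needed in robust mean estimation. Without corruption, the sample exponent of single-index models is characterized in [11].

Our work is closest to [12, 13]. These papers learn multi-index models under label noise by growing a subspace from conditional moments on a grid, and they give qualitatively matching SQ bounds. We borrow that outer loop, as well as the conditional form of the hard instances. In our setting the covariates are corrupted too, and the upper and lower bounds agree in both accuracy and sample exponent.

We also use the gradient matrix of [14] to select directions. Our convex program is related to the variational estimators of [15]. That SQ guarantees transfer to adaptive adversaries was shown in [16], without a reduction in the sample exponent. The form of Theorem 1, in which the output of one convex relaxation supplies its own hard instance, is modeled on Raghavendra's theorem for constraint satisfaction [17].

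## 3 Robust Logistic Regression

### 3.1 Problem Setup

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $g\sim\gamma_1$. Fix a probability measure $\nu$ on the response space $\mathcal Y$, from which we can sample, and put $\mu=\gamma_p\times\nu$.

**Definition 1** (Gaussian index model). *Fix an integer $r$ and a family $\mathcal F$ of probability densities with respect to $\gamma_r\times\nu$ that is totally bounded in $L^1$. For $f\in\mathcal F$ and a matrix $U\in\mathbb R^{p\times r}$ with orthonormal columns, $P_{f,U}$ is the distribution with $\mu$-density $f(U^\top x,y)$.*

LR with signal level $\sigma_x>0$ and noise level $\sigma_e\ge0$ is the case $r=1$, $U=\beta^*\in S^{p-1}$, with $\nu$ uniform on $\{\pm1\}$ and
$$f(t,y)=1+y\,\theta(t),\qquad \theta(t)=\mathbb E\tanh\frac{\sigma_xt+\sigma_eg}{2}.\tag{1}$$
We then write $P_{\beta^*}$. The family of all monotone binary links is totally bounded. So is any single density, such as a given softmax model, noisy linear regression or Gaussian mixture.

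**Definition 2** (Corruption). *In a $(\lambda,\varepsilon)$-corrupted sample from $P$, an adversary inspects $n$ independent draws, deletes at most $\varepsilon n$ of them and inserts at most $\lambda n$ arbitrary points. A $(\lambda,\varepsilon)$-contamination of $P$ is the normalization of a nonzero finite measure $M$ with $\|(M-P)_+\|_1\le\lambda$ and $\|(P-M)_+\|_1\le\varepsilon$.*

The analysis in [1] treats the authentic samples as independent, which corresponds to $\varepsilon=0$. In *$\varepsilon$-replacement*, $\lambda=\varepsilon$ and equally many points are deleted and inserted. The $(\varepsilon,\varepsilon)$-contaminations of $P$ are exactly the distributions within total variation distance $\varepsilon$ of $P$.

**Definition 3** (SQ algorithm [10]). *Let $k\ge1$ be an integer, $\alpha\in(0,1]$ and $m=p^{k+1-\alpha}$. A $(k,\alpha)$-SQ algorithm makes at most $\exp(p^{\alpha/(2k+2)})$ adaptive queries $\phi:\mathbb R^p\times\mathcal Y\to[0,1]$. A query with mean $e$ is answered within the tolerance $\max\{1/m,\sqrt{e(1-e)/m}\}$. Its computation is unrestricted, and its guarantees must hold for all valid answers.*

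The tolerance is the accuracy provided by $m$ samples.

A task is *rotation-invariant* if the orthogonal group acts on its outputs, and an output $o$ is correct for $(f,U)$ exactly when $Oo$ is correct for $(f,OU)$. Examples are estimating $\beta^*$ to a given accuracy, finding a classifier of given risk, and producing a short list of candidates.

Throughout, constants may depend on $\mathcal F,r,k,\alpha,\lambda,\varepsilon,\delta$, but not on $p$, and $p$ is larger than such a constant. Running times count real arithmetic operations.

### 3.2 TMS Algorithm

A *sketch* $S$ consists of a subspace $V\subseteq\mathbb R^p$, a finite partition of $V\times\mathcal Y$ into cells $c$, and heights $H_c\ge0$. A sample belongs to $c$ if its projection $(x_V,y)$ does. We write $|H|=\sum_c\mu(c)H_c$. The partition is a fine grid whose size is bounded in terms of $\dim V$. Section S1 specifies it, together with the constants $\Lambda,L,\xi,\zeta,T$ below.

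Let $\Phi(x)$ be the vector of orthonormal Hermite polynomials of degree at most $k$ on $V^\perp$. For a polynomial $Q$ of degree at most $2k$ on $V^\perp$, let $\|Q\|_*$ be the least nuclear norm of a symmetric matrix $Y$ with $Q=\Phi^\top Y\Phi$. Expectations of functions on $V^\perp$ are Gaussian. Put $\mathrm{clip}(z)=\min\{z_+,1\}$, and define the concave trimming function $\psi$ by
$$\psi(0)=0,\qquad \psi'(z)=1-\mathrm{clip}(z-L).$$

---

**Algorithm 1** TMS

**Input:** The corrupted sample, and $n,k,\delta$.

**Initialization:** Set $\tau=\delta/25$ and $V=\{0\}$. Draw $t$ uniformly from $\{0,\dots,T-1\}$.

**Preprocessing:** Discard the samples with $\|x_i\|^2>\Lambda p/\tau$.

For a cell $c$, let $h_c$ be the number of remaining samples in $c$, divided by $n\mu(c)$. Repeat $t$ times:

1. For each cell with $h_c<\Lambda$, find a polynomial $Q_c$ of degree at most $2k$ on $V^\perp$ that maximizes, to inverse polynomial accuracy,
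$$\frac1{n\mu(c)}\sum_{i\in c}\psi(Q(x_i))-\frac12\,\mathbb E\,Q_+^2-\xi\|Q\|_*.\tag{2}$$
For the other cells set $Q_c=0$.
2. Add to $V$ the eigenvectors of $G=\sum_c\mu(c)\,\mathbb E[\nabla Q_c\nabla Q_c^\top]$ with eigenvalue above $\zeta$. Recompute the cells and the $h_c$.

**Output:** The sketch with heights $H_c=h_c+\tau$.

---

The algorithm depends on the model only through its constants and its grid. In particular, one implementation serves all monotone binary links.

The purpose of (2) is its optimality condition, which says that the trimmed data have nearly the same moments as the density $(Q_c)_+$. This density has bounded gradient energy, so it varies appreciably along only boundedly many directions. Step 2 collects them.

The *surrogate* $M_0$ of a sketch is the probability distribution whose $\mu$-density on $c$ is proportional to $H_c+\tau$. It is Gaussian on $V^\perp$ and easy to sample.

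### 3.3 Performance Guarantee for TMS

Let $f_c$ be the density of $P$ averaged over $(x_V,y)\in c$. It is a function on $V^\perp$. Define
$$\Delta_k(P,S)=\sum_c\mu(c)\,\sup_q\ \mathbb E\big[f_c\min(q,1)-H_c\,q\big],\tag{3}$$
where $q$ ranges over the nonnegative polynomials of degree at most $2k$ on $V^\perp$. By duality, this measures how much of $P$ must be deleted before insertions can make its moments agree with those of the sketch. We call $P$ *$(\lambda,\varepsilon)$-consistent* with $S$ if
$$\Delta_k(P,S)\le\varepsilon\qquad\text{and}\qquad |H|-1+\Delta_k(P,S)\le\lambda .$$

The first lemma says that the true model is consistent with the output.

**Lemma 1.** *Given a $(\lambda,\varepsilon)$-corrupted sample from $P=P_{f,U}$ with $n\ge Cp^k\log p$, Algorithm 1 runs in time polynomial in $n$ and $p^k$. The dimension and the heights of its sketch are bounded by a constant. With probability at least $1-\delta$, $P$ is $(\lambda+14\tau,\varepsilon+14\tau)$-consistent with the sketch.*

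The next two lemmas say that no consistent model can be ruled out. Let $O$ be a uniformly random orthogonal map that fixes $V$ pointwise.

**Lemma 2.** *Let $P=P_{f,U}$ be $(\lambda,\varepsilon)$-consistent with a sketch of bounded dimension and heights. Then $P$ has a $(\lambda+5\tau,\varepsilon+5\tau)$-contamination whose image $M_O$ under $O$ has the following property. For each query $\phi$, with probability at least $1-\exp(-p^{\alpha/(k+1)}/C)$, the number $\mathbb E_{M_0}\phi$ is within half the tolerance of $\mathbb E_{M_O}\phi$.*

**Lemma 3.** *There is $k_0=k_0(\mathcal F,\delta)$ such that the following holds for $k\ge k_0$. If $P_{f,U}$ is $(\lambda,\varepsilon)$-consistent with a sketch, then $M_0$ is itself a $(\lambda+5\tau,\varepsilon+5\tau)$-contamination of $P_{f,U}$.*

Together these lemmas give our main result.

**Theorem 1** (Universality of TMS). *Fix a Gaussian index model. Run Algorithm 1 on a $(\lambda,\varepsilon)$-corrupted sample from $P_{f,U}$ with $n\ge Cp^k\log p$.*

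*(a) Let $\mathcal A$ be a $(k,\alpha)$-SQ algorithm that solves a rotation-invariant task with probability at least $\rho$ on every $(\lambda+\delta,\varepsilon+\delta)$-contamination of every distribution in the model. Answer each of its queries from $\mathrm{poly}(p)$ simulated draws of $M_0$, and apply $O^{-1}$ to its output. The result is correct for $(f,U)$ with probability at least $\rho-2\delta$.*

*(b) If $k\ge k_0$, then with probability at least $1-\delta$ the surrogate $M_0$ is a $(\lambda+\delta,\varepsilon+\delta)$-contamination of $P_{f,U}$. Any estimator for such contaminations, of any sample size, can therefore be run on simulated data.*

**Remark 1.** Let $\kappa\ge1$. A robust SQ algorithm with sample size $p^\kappa$ and polynomially many queries can be run from $O(p^{\lfloor\kappa\rfloor}\log p)$ samples, at the cost of the slack $\delta$. For example, $p^{1.99}$ becomes $p\log p$. This rounding down of the exponent requires corruption: clean single-index models can have exponent $3/2$ [11].

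## 4 Parameter Error Bounds of TMS

To estimate $\beta^*$ we do not need to know or run $\mathcal A$. Let the link be (1) or $\theta=\mathrm{sign}$, and suppose that it is known, along with $\lambda$ and $\varepsilon$. The quantity $\Delta_k(P_\beta,S)$ depends on $\beta$ only through its projection $u$ onto $V$, so we can speak of a consistent $u$.

---

**Algorithm 2** Parameter estimation

1. Run Algorithm 1.
2. By a grid search, find a finite set $\mathcal U$ in the unit ball of $V$ with two properties. Its elements are $(\lambda+16\tau,\varepsilon+16\tau)$-consistent, and every $(\lambda+14\tau,\varepsilon+14\tau)$-consistent point is within $\tau$ of $\mathcal U$.
3. Let $b$ be the shortest vector in the convex hull of $\mathcal U$.

**Output:** $\hat\beta=b/\|b\|$, or any unit vector if this is undefined.

---

The time for Step 2 does not depend on $p$. For unit vectors $\|\hat\beta-\beta^*\|^2=2-2\langle\hat\beta,\beta^*\rangle$, so we state the guarantee in terms of correlation.

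**Theorem 2** (Optimal parameter recovery). *Fix $c_0>0$. Suppose that a competitor outputs a unit vector whose expected correlation with $\beta$ is at least $c_0$, on every $(\lambda+\delta,\varepsilon+\delta)$-contamination of every $P_\beta$. Assume that either*

*(a) the competitor is a $(k,\alpha)$-SQ algorithm, or*

*(b) $k\ge k_0$, and the competitor is arbitrary and may know the contaminated distribution exactly.*

*Then, from a $(\lambda,\varepsilon)$-corrupted sample with $n\ge Cp^k\log p$, Algorithm 2 achieves $\langle\hat\beta,\beta^*\rangle\ge c_0-\delta$ with probability at least $1-\delta$, in polynomial time.*

We now evaluate this optimum for small $\varepsilon$. Let $\eta=\mathbb E\,y\langle\beta^*,x\rangle$ be the correlation studied in [1], and put
$$b_k=\max\{q'(0):\ \deg q\le2k,\ \ q\ge0\text{ on }\mathbb R,\ \ q\le1\text{ on }[-1,1]\},$$
$$e_k(\varepsilon)=\frac{\varepsilon\sqrt{2\log(1/\varepsilon)}}{b_k\,\eta}.$$

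**Theorem 3** (Sharp error for LR). *Fix the link (1), an integer $k\ge1$ and $\iota\in(0,1)$. For every sufficiently small fixed $\varepsilon>0$, the following hold under $\varepsilon$-replacement.*

*(a) With $\delta=\varepsilon^2$ and $n\ge Cp^k\log p$, Algorithm 2 achieves $\|\hat\beta-\beta^*\|\le(1+\iota)e_k(\varepsilon)$ with probability at least $0.99$.*

*(b) Every $(k,\alpha)$-SQ algorithm that outputs a unit vector has worst-case root mean squared error at least $(1-\iota)e_k(\varepsilon)$.*

*Moreover, $b_1=1/2$ and $k-\pi/4\le b_k\le k$.*

**Remark 2.** For sample sizes from $Cp\log p$ to $p^{2-\alpha}$, the optimal SQ error is thus $(2\sqrt2+o(1))\,\varepsilon\sqrt{\log(1/\varepsilon)}/\eta$. Higher powers of $p$ improve the constant, but no fixed power removes the logarithm.

## 5 Robust Binary Classification

### 5.1 Problem Setup

Let $x\sim\gamma_p$ and $y=\mathrm{sign}\langle\beta^*,x\rangle$, and consider $\varepsilon$-replacement. We say that an estimator *breaks down* if it cannot guarantee an expected correlation with $\beta^*$ that stays positive as $p\to\infty$. Comparing $\beta^*$ with $-\beta^*$ suggests that the optimal breakdown point is $1/2$. The adversary does better by making three parameters indistinguishable.

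### 5.2 Performance Guarantee for Robust Classification

**Theorem 4.** *In the setting of Section 5.1:*

*(a) For fixed $\varepsilon<1/3$ and $\iota>0$, Algorithm 2 with suitable constants $k,\delta$ uses polynomial time and polynomially many samples. With probability at least $0.99$ it achieves*
$$\langle\hat\beta,\beta^*\rangle\ge\sqrt{(1-3\varepsilon)(2-3\varepsilon)/2}-\iota .$$

*(b) For $\varepsilon\le1/3$, no estimator guarantees an expected correlation above $\sqrt{(1+2\cos2\pi\varepsilon)/3}$ on all $(\varepsilon,\varepsilon)$-contaminations. In particular, every estimator breaks down at $\varepsilon=1/3$.*

*(c) Every $(1,\alpha)$-SQ algorithm breaks down at $\varepsilon=1/4$.*

## 6 Conclusions

For Gaussian index models and rotation-invariant tasks, a histogram of bounded dimension retains everything that a robust SQ algorithm can learn, up to an arbitrarily small change in the corruption level. Trimmed correlation maximization computes this histogram from $O(p^k\log p)$ samples and competes with sample sizes up to $p^{k+1-\alpha}$.

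Three limitations remain. The number of cells is exponential in $\dim V$, so the constants are far from practical. The design must be standard Gaussian outside the index directions. Finally, the computational lower bounds concern SQ algorithms, not all polynomial-time algorithms.

---

# Supplementary Material

## S1 Constants and Technical Tools

**Regularized links.** By total boundedness, there are $\Lambda\ge1$ and a finite partition of $\mathcal Y$, into parts of positive measure, with the following property. Each $f\in\mathcal F$ is within $\tau$ in $L^1$ of a function $f^\circ$ with values in $[0,\Lambda]$ that is $\Lambda$-Lipschitz in its first argument and constant in $y$ on each part. We also write $f$ and $f^\circ$ for $f(U^\top x,y)$ and $f^\circ(U^\top x,y)$.

**Cells.** Cut each axis of an orthonormal basis of $V$ into finitely many intervals, forming boxes. A cell is a box times a part of $\mathcal Y$. Let $x_V$ be Gaussian, and let $x'_V$ be redrawn conditionally on its box. We choose the intervals so that $\mathbb E\min(\|x_V-x'_V\|,1)\le\tau/\Lambda$. The number of cells and their least measure depend on $V$ only through its dimension. If $\bar f^\circ$ denotes the function equal to $f_c^\circ$ on $c$, then
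$$\|f-\bar f^\circ\|_1\le2\tau.\tag{S.1}$$

Formula (3) makes sense for any nonnegative integrable density. For fixed test polynomials its right side is $1$-Lipschitz in that density, for the $L^1$ norm. Hence so is $\Delta_k$.

**Polynomials.** Gaussian hypercontractivity gives $\|P\|_4^2\le3^k\|P\|_2^2$ for a polynomial $P$ of degree at most $k$. Diagonalizing $Y$ and using the Hermite expansion, we get
$$\|Q\|_2\le3^k\|Q\|_*,\qquad \mathbb E\|\nabla Q\|^2\le2k\,9^k\|Q\|_*^2.\tag{S.2}$$
Regarding a polynomial as a function on a larger subspace does not increase $\|\cdot\|_*$. By equivalence of norms in finite dimension, there is $B\ge1$ such that
$$\|q\|_*\le B\tag{S.3}$$
for every nonnegative $q$ of degree at most $2k$, in at most $r$ variables, with $\mathbb Eq\le\Lambda/\tau$.

**Constants.** We set
$$\xi=\frac{\tau}{2B},\qquad L=\frac{2\Lambda^2}\tau,\qquad R_0=\frac{(L+1)\Lambda+1}{\xi},\qquad \Gamma=2k\,9^kR_0^2,$$
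$$s_0=\frac{\tau}{\Lambda\sqrt r},\qquad \zeta=\frac{\tau^2}{2r\,9^kB^2},\qquad T=\Big\lceil\frac{4\Gamma}{\delta s_0^2\zeta}\Big\rceil .$$
None of these depends on $V$.

**Lemma S.1.** *Let $\mathcal K=\{\|x\|^2\le\Lambda p/\tau\}$, and fix constants $v,R,\tau'$. Consider all functions*
$$1_{\mathcal K}(x)\,1_c(x,y)\,\mathrm{clip}(Q(x)-l),$$
*where $c$ is an intersection of at most $v$ halfspaces times a part of $\mathcal Y$, $Q$ is a polynomial on $\mathbb R^p$ with $\|Q\|_*\le R$, and $l\in\{0,L\}$. For $n\ge Cp^k\log p$ independent draws from $P_{f,U}$, with probability at least $1-\delta/4$, all their empirical means are within $\tau'$ of their expectations.*

*Proof.* By total boundedness, there is a constant $\Lambda'$ such that $\{f>\Lambda'\}$ has $P_{f,U}$-probability at most $\delta\tau'/16$ for every $f\in\mathcal F$. Multiplying the functions by $1\{f\le\Lambda'\}$ changes the expected maximal deviation by at most $\delta\tau'/8$.

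Take $\Phi$ on all of $\mathbb R^p$, and put $z=1_{\mathcal K}1\{f\le\Lambda'\}\Phi(x)$. Then $\mathbb Ezz^\top\preceq\Lambda'I$. Also $\|z\|^2\le Cp^k$, because $\|\Phi(x)\|^2\le C(p+\|x\|^2)^k$.

For fixed vectors in $\mathbb R^D$ and random signs $\sigma_i$, Rudelson's inequality [18] states that
$$\mathbb E\Big\|\sum_i\sigma_iz_iz_i^\top\Big\|\le C\sqrt{\log D}\,\max_i\|z_i\|\,\Big\|\sum_iz_iz_i^\top\Big\|^{1/2}.$$
With symmetrization, it gives $\mathbb E\|\frac1n\sum_i\sigma_iz_iz_i^\top\|\le C\sqrt{p^k\log p/n}$.

Nuclear and operator norms are dual. By the contraction principle [19], the truncated functions $\mathrm{clip}(Q-l)$ therefore have Rademacher complexity of the same order. The sets $c$ have VC dimension $O(p)$, and hence complexity $O(\sqrt{p/n})$. The product of two $[0,1]$-valued classes has complexity at most a constant times the sum of their complexities. Symmetrization and Markov's inequality finish the proof. □

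## S2 Proof of Lemma 1

**The convex programs.** The objective (2) is concave and vanishes at $Q=0$. It is at most $(L+1)\Lambda-\xi\|Q\|_*$. So any solution within $1$ of the optimum has $\|Q_c\|_*\le R_0$.

We can thus optimize over the matrices $Y$ with $\|Y\|_F\le R_0$. Gaussian sampling gives unbiased supergradients, whose second moments are polynomial in $p^k$ after the preprocessing. Projected stochastic gradient ascent reaches any inverse polynomial accuracy in polynomial time. We choose the number of steps so that all the programs succeed, except with probability $\delta/4$.

Along a direction $q$ with $\|q\|_*=1$, the first two terms of (2) have second derivative at most $K=\mathrm{poly}(p^k)$ in absolute value. If their derivative exceeded $2\xi$ in absolute value, a step of length $\xi/K$ would improve the objective by $\xi^2/(2K)$. We solve to better accuracy than this. Then, for $h_c<\Lambda$ and every $q$ of degree at most $2k$,
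$$\Big|\frac1{n\mu(c)}\sum_{i\in c}\psi'(Q_c(x_i))\,q(x_i)-\mathbb E[(Q_c)_+\,q]\Big|\le2\xi\|q\|_*.\tag{S.4}$$
Taking $q=1$ gives
$$\mathbb E(Q_c)_+\le h_c+\tau=H_c\le2\Lambda.\tag{S.5}$$

By (S.2), $\operatorname{tr}G\le\Gamma$. Each round therefore adds at most $\Gamma/\zeta$ directions. The dimension of $V$, the number of cells and the heights are consequently bounded by constants.

Apply Lemma S.1 to the authentic sample, with $R=\max(B,R_0)$ and with $\tau'$ equal to $\tau$ divided by the largest possible number of cells. We work on the resulting event. It holds uniformly over cells and polynomials, so the adversary's influence on them is harmless.

**A good round.** Imagine running all $T$ rounds, producing $V_0\subseteq\dots\subseteq V_T$. Write $\Pi$ for orthogonal projection. Then
$$\sum_{t<T}\|(\Pi_{V_{t+1}}-\Pi_{V_t})U\|_F^2\le r.$$
Except with probability $\delta/4$, the chosen term is at most $4r/(\delta T)$. Fix this $t$, and put $V=V_t$. Let $Q_c$ and $G$ come from the round that starts at $V$.

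Let the columns of $W$ be the left singular vectors of $\Pi_{V^\perp}U$ with singular value at least $s_0$. Then $\|\Pi_{V_{t+1}}W\|_F^2\le4r/(\delta Ts_0^2)$. Since $G$ has norm at most $\zeta$ on the invariant subspace $V_{t+1}^\perp$,
$$\sum_c\mu(c)\,\mathbb E\|W^\top\nabla Q_c\|^2=\operatorname{tr}(W^\top GW)\le r\zeta+\frac{4r\Gamma}{\delta Ts_0^2}\le\frac{\tau^2}{9^kB^2}.\tag{S.6}$$

**Test polynomials.** Obtain $\tilde U$ from $U$ by removing the singular components of $\Pi_{V^\perp}U$ below $s_0$. Put $\tilde f=f^\circ(\tilde U^\top x,y)$. Then
$$\|f-\tilde f\|_1\le\tau+\Lambda s_0\sqrt r=2\tau,$$
and $\tilde f_c$ depends only on $W^\top x$.

For each cell, choose $q_c$ that attains the supremum in (3) for $\tilde f$ to within $\tau$, with nonnegative value. We may make three assumptions.

- The polynomial $q_c$ depends only on $W^\top x$. Indeed, $\min(\cdot,1)$ is concave, so conditional expectation does not lower the value.
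- We have $\|q_c\|_*\le B$. Indeed, a nonnegative value forces $\tau\,\mathbb Eq_c\le\Lambda$, and (S.3) applies.
- We have $q_c=0$ when $h_c\ge\Lambda$, because the supremum is then zero.

Let $q$ and $\omega$ be the functions equal to $q_c$ and $\psi'(Q_c)$ on the cell $c$. Passing from $f$ to $\tilde f$ and back gives
$$\Delta_k(P,S)\le\mathbb E_P\min(q,1)-\sum_c\mu(c)H_c\,\mathbb Eq_c+5\tau.\tag{S.7}$$

**From the model to the data.** Comparing $f$ with $f^\circ\le\Lambda$ and using Markov's inequality, we have $P(\mathcal K^c)\le2\tau$. Since $1-\psi'(z)\le z_+/L$, the same comparison and (S.5) give
$$\mathbb E_P(1-\omega)\le\tau+2\Lambda^2/L=2\tau .$$

Suppose that $d$ points were deleted and $a$ were inserted. A deleted point contributes at most $1$ to the sum of $\min(q,1)$ over the authentic sample. Every other point satisfies $\min(q,1)\le\omega q+(1-\omega)$. Inserted points have $\omega q\ge0$. Applying Lemma S.1 once to $\min(q,1)$ and once to $1-\omega$, we obtain
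$$\mathbb E_P\min(q,1)\le\frac dn+\frac1n\sum_i\omega(x_i,y_i)\,q(x_i,y_i)+6\tau,\tag{S.8}$$
where the sum runs over the preprocessed corrupted sample.

**From the data to the sketch.** Average $(Q_c)_+$ over the coordinates $W^\top x$. The average is independent of $q_c$. By the Gaussian Poincaré inequality, its squared $L^2$ distance from $(Q_c)_+$ is at most $\mathbb E\|W^\top\nabla Q_c\|^2$. With (S.2) and (S.5), this yields
$$\mathbb E[(Q_c)_+q_c]\le H_c\,\mathbb Eq_c+3^kB\,\big(\mathbb E\|W^\top\nabla Q_c\|^2\big)^{1/2}.$$
Sum over the cells, using (S.4), (S.6) and the Cauchy–Schwarz inequality:
$$\frac1n\sum_i\omega(x_i,y_i)\,q(x_i,y_i)\le\sum_c\mu(c)H_c\,\mathbb Eq_c+2\tau.\tag{S.9}$$

Equations (S.7)–(S.9) give $\Delta_k(P,S)\le d/n+13\tau$. Since $|H|\le1+(a-d)/n+\tau$, we also have $|H|-1+\Delta_k(P,S)\le a/n+14\tau$. □

## S3 Proof of Lemma 2

Here let $W$ be an orthonormal basis of the range of $\Pi_{V^\perp}U$. All functions below are functions of the at most $r$ coordinates $W^\top x$.

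**Deletions.** Fix a cell. The set $\{R:0\le R\le f_c^\circ\}$ is convex and weakly compact in $L^2$. Let $q$ range over the nonnegative polynomials of degree at most $2k$. The minimax theorem gives
$$\min_R\sup_q\ \mathbb E\big[f_c^\circ-R+(R-H_c)q\big]=\sup_q\ \mathbb E\big[f_c^\circ\min(q,1)-H_cq\big],$$
because for fixed $q$ the best choice is $R=f_c^\circ1\{q<1\}$.

The value is finite and the polynomials $q$ form a cone. Hence the minimizer $R_c$ satisfies $\mathbb E[R_cq]\le H_c\mathbb Eq$ for all such $q$. Moreover,
$$\sum_c\mu(c)\,\mathbb E[f_c^\circ-R_c]\le\Delta_k(P,S)+\tau.\tag{S.10}$$

**Insertions.** On polynomials of degree at most $2k+1$, define
$$\ell_c(q)=\mathbb E[(H_c+\tau-R_c)\,q].$$
A nonnegative polynomial has even degree, so $\ell_c(q)\ge\tau\,\mathbb Eq$ for every nonnegative $q$ in this space. The extra odd degree obtained here is the source of the gap between $p^k$ and $p^{k+1}$.

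Consider the convex cone of functionals $q\mapsto\mathbb E[Aq]$, with $A\ge0$ bounded. Its dual is the cone of nonnegative polynomials. Its interior therefore consists of the functionals that are strictly positive on nonzero nonnegative polynomials.

The functionals that have a given norm bound and satisfy $\ell(q)\ge\tau\,\mathbb Eq$ for $q\ge0$ form a compact subset of this interior. Cover that subset by finitely many simplices with vertices in the cone. We obtain $\ell_c(q)=\mathbb E[A_cq]$ with $0\le A_c\le C$, where $C$ does not depend on $p$.

Let $M$ have $\mu$-density $R_c+A_c$ on $c$. Its mass is $|H|+\tau$. By (S.1) and (S.10),
$$\|(P-M)_+\|_1\le\Delta_k+3\tau,$$
$$\|(M-P)_+\|_1=|H|+\tau-1+\|(P-M)_+\|_1\le\lambda+4\tau .$$
So the normalization of $M$ is a contamination at the required levels.

**Queries.** The bounded function $R_c+A_c-H_c-\tau$ has no Hermite component of degree below $2k+2$. Put $D_O=dM_O/dM_0-1$. Mehler's formula gives
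$$|\mathbb E_{M_0}D_OD_{O'}|\le C\,\|W^\top O^\top O'W\|^{2k+2}.$$
Choose $\varrho$ with $C\varrho^{2k+2}=1/(16m)$, so that $p\varrho^2$ is of order $p^{\alpha/(k+1)}$. For each fixed $O$, concentration on the sphere shows that the norm exceeds $\varrho$ with probability at most $\pi_0=C\exp(-p^{\alpha/(k+1)}/C)$ over $O'$.

Fix a query $\phi$, with standard deviation $\sigma$ under $M_0$. If $\sigma=0$ there is nothing to prove. Otherwise, let $\mathcal B$ be the set of $O$ with $\mathbb E_{M_0}[\phi D_O]>\sigma/\sqrt{8m}$. If $\mathcal B$ has positive probability, the Cauchy–Schwarz inequality gives
$$\frac1{8m}\le\big\|\mathbb E[D_O\mid O\in\mathcal B]\big\|_{L^2(M_0)}^2\le\frac1{16m}+\frac{C\pi_0}{\mathbb P(\mathcal B)}.$$
Thus $\mathbb P(\mathcal B)\le16Cm\pi_0$. Deviations of the opposite sign are bounded in the same way.

Outside these events, put $e=\mathbb E_{M_O}\phi$ and $z=|e-\mathbb E_{M_0}\phi|$. Then
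$$z^2\le\frac{\sigma^2}{8m}\le\frac{e(1-e)+z}{8m}.$$
Hence $z\le\frac12\max\{1/m,\sqrt{e(1-e)/m}\}$. □

## S4 Proof of Lemma 3

Fix a cell with $H_c<\Lambda$. The function $w=\mathrm{clip}(2(f_c^\circ-H_c)/\tau)$ is $2\Lambda/\tau$-Lipschitz. Its Hermite truncation $w_k$ of degree $k$ therefore satisfies $\|w-w_k\|_2\le2\Lambda/(\tau\sqrt k)$.

Take $q=w_k^2$. Then $\mathbb E|q-w^2|\le2\|w-w_k\|_2$, and so
$$\mathbb E[f_c^\circ\min(q,1)-H_cq]\ge\mathbb E[(f_c^\circ-H_c)w^2]-\frac{8\Lambda^2}{\tau\sqrt k}\ge\mathbb E(f_c^\circ-H_c)_+-\tau$$
for $k\ge k_0=\lceil(16\Lambda^2/\tau^2)^2\rceil$. In the other cells, $(f_c^\circ-H_c)_+=0$.

Let $M$ have density $H_c+\tau$ on $c$. Summing over the cells and using (S.1), we get $\|(P-M)_+\|_1\le\Delta_k(P,S)+4\tau$. Since $M$ has mass $|H|+\tau$, it follows that $\|(M-P)_+\|_1\le\lambda+5\tau$. □

## S5 Proof of Theorem 1

Part (b) follows from Lemmas 1 and 3.

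For (a), condition on a sketch that satisfies Lemma 1. By Lemma 2, $M_O$ is a $(\lambda+\delta,\varepsilon+\delta)$-contamination of $P_{f,OU}$.

Polynomially many simulated draws estimate each $\mathbb E_{M_0}\phi$ within $1/(2m)$, except with probability $e^{-p}$. The simulated run of $\mathcal A$ is independent of $O$. By Lemma 2 and a union bound over its queries, all of its answers are valid for $M_O$ with probability $1-o(1)$.

Consider the oracle for $M_O$ that returns the simulated answer when it is valid, and the exact mean otherwise. This oracle is always valid, and its run agrees with the simulated run with probability $1-o(1)$. The simulated output is therefore correct for $(f,OU)$ with probability at least $\rho-o(1)$. Applying $O^{-1}$ makes it correct for $(f,U)$. □

## S6 Proof of Theorem 2

**The grid search.** The map $\beta\mapsto P_\beta$ is uniformly continuous in $L^1$, with a modulus that does not depend on $p$. So $\Delta_k$ is uniformly continuous in $u$. Take a $\tau$-net of the unit ball of $V$ that is fine enough to approximate $\Delta_k$ within $\tau/2$.

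As in Section S2, each supremum in (3) can be restricted to a compact set of univariate polynomials. We can therefore evaluate $\Delta_k$ within $\tau/2$, using Gaussian integrals of bounded dimension. Accepting the net points that pass at levels $(\lambda+15\tau,\varepsilon+15\tau)$ gives $\mathcal U$.

**The guarantee.** Work on the event of Lemma 1. The shortest vector satisfies $\langle b,u\rangle\ge\|b\|^2$ for all $u\in\mathcal U$. If $b\ne0$, it follows that
$$\langle\hat\beta,\beta^*\rangle\ge\|b\|-\tau.\tag{S.11}$$

Run the competitor on $M_0$, with exact answers in case (a). Let $\bar\beta$ be its mean output, so that $\|\bar\beta\|\le1$. For $u\in\mathcal U$, choose a unit vector $\beta$ with projection $u$. Then $\mathbb E\,O\beta=u$.

In case (a), the argument of Section S5 shows that this run is valid, with probability $1-o(1)$, for a $(\lambda+21\tau,\varepsilon+21\tau)$-contamination of $P_{O\beta}$. In case (b), $M_0$ is itself such a contamination, by Lemma 3. In both cases
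$$\langle\bar\beta,u\rangle\ge c_0-o(1).\tag{S.12}$$
Taking convex combinations gives $\|b\|\ge\langle\bar\beta,b\rangle\ge c_0-o(1)>0$. Now apply (S.11). □

## S7 Proof of Theorem 3

In this section, asymptotic notation refers to $\varepsilon\to0$ with $k$ and the link fixed. The link is odd and has bounded first and second derivatives. Also $\theta'>0$ and $\eta=\mathbb E\theta'(g)$.

**Proof of (a).** Here $|H|\le1+\tau$, and every $u\in\mathcal U$ has $\Delta_k\le\varepsilon+\delta$.

We first bound the component outside $V$. Write $\beta=u+sv$, where $s\ge0$ and $v\perp V$ is a unit vector. Under $P_\beta$, the variable $y\langle v,x\rangle$ has $\gamma_1$-density $1+\theta_s$, where
$$\theta_s(z)=\mathbb E\,\theta(\sqrt{1-s^2}\,g+sz).$$
The function $\theta_s$ is odd, $|\theta_s(z)|=O(s|z|)$, and $\mathbb E\,g\theta_s(g)=\eta s$.

Let $q^*$ attain $b_k$, and put $R=\sqrt{2\log(1/\varepsilon)}$. Use the polynomial $q^*(y\langle v,x\rangle/R)$ in every cell of (3). Since $q^*\le1$ on $[-1,1]$, we have $\mathbb E(q^*(g/R)-1)_+=O(\varepsilon/R)$. Hence
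$$\varepsilon+\delta\ge\mathbb E[\theta_s(g)\,q^*(g/R)]-O(\varepsilon/R)-O(\tau)=\frac{\eta b_ks}{R}\big(1+O(R^{-2})\big)-o(\varepsilon).$$
Thus $s\le(1+o(1))e_k(\varepsilon)$.

We next bound the diameter of $\mathcal U$. Constant polynomials in (3) show that the cell probabilities of $P_\beta$ are within $2\Delta_k+\tau$ of $(\mu(c)H_c)_c$ in $\ell_1$. By (S.1), the laws of $(x_V,y)$ for any two points $u,u'\in\mathcal U$ are then within $O(\varepsilon)$ in $L^1$.

Test these laws with $y\,\mathrm{sign}\langle w,x\rangle$, where $w=(u-u')/\|u-u'\|$. Its mean is $\Theta(\langle u,w\rangle)$ for a function $\Theta$ that depends only on the link. Gaussian integration by parts gives
$$\Theta'(a)=\sqrt{2/\pi}\;\mathbb E\,\theta'(\sqrt{1-a^2}\,g),$$
which has a positive minimum on $[-1,1]$. So $\|u-u'\|=O(\varepsilon)$.

The two bounds give
$$\|b\|^2\ge\min_{u,u'\in\mathcal U}\langle u,u'\rangle\ge1-(1+o(1))e_k(\varepsilon)^2 .$$
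Part (a) now follows from (S.11).

**Proof of (b).** Let $V$ be spanned by the first coordinate vector $w_1$. Take $\beta=\sqrt{1-s^2}\,w_1+sv$, with $s=(1-\iota/2)e_k(\varepsilon)$, and now put $R=\sqrt{2\log(1/s)}$.

For fixed $(x_1,y)$, write the density as $H+A(t)$, where $t=\langle v,x\rangle$ and $\mathbb EA=0$. Taylor expansion gives
$$A(t)=ys\,\theta'(\sqrt{1-s^2}\,x_1)\,t+O(s^2(1+t^2)).$$
Take the cell averages of $H$ as heights, so that $|H|=1$. Each supremum in (3) is convex in $(f_c,H_c)$. Therefore $\Delta_k$ is at most the average, over $(x_1,y)$, of
$$\sup_q\ \big\{\mathbb E[A\min(q,1)]-H\,\mathbb E(q-1)_+\big\},\tag{S.13}$$
where $q$ is a nonnegative univariate polynomial of degree at most $2k$.

This supremum is always $O(s)$. So the region $|x_1|>\log\log(1/s)$ contributes $o(s/R)$. On the remaining region $H\ge s^{o(1)}$, because $1-|\theta(z)|$ is at least a constant times $e^{-\sigma_x|z|}$. A polynomial with positive value in (S.13) must then satisfy $\mathbb E(q-1)_+\le s^{1-o(1)}$.

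Put $\tilde q(z)=q(Rz)$. For each fixed $a\in(0,1)$, the lower bound on the Gaussian density over $[-aR,aR]$ gives
$$\int_{-a}^a(\tilde q-1)_+\,dz\le s^{1-a^2-o(1)}\longrightarrow0 .$$
Since $\tilde q\ge0$, its coefficients are bounded. Every limit point is nonnegative on $\mathbb R$ and at most $1$ on $[-1,1]$. By compactness and reflection, it follows uniformly over these polynomials that
$$|\mathbb E\,g\,q(g)|=|\mathbb E\,q'(g)|\le(b_k+o(1))/R .$$

Interpolating between $L^1$ and $L^3$ gives $\|(q-1)_+\|_2\le s^{1/4-o(1)}$. Replacing $\min(q,1)$ by $q$ in the first term of (S.13) therefore costs $o(s/R)$. Averaging over $(x_1,y)$, we obtain
$$\Delta_k\le(1+o(1))\,\eta b_ks/R\le(1-\iota/4)\varepsilon .$$

Apply Lemma 2 with $5\tau\le\iota\varepsilon/4$. By (S.12), no $(k,\alpha)$-SQ algorithm guarantees a correlation above $\sqrt{1-s^2}$, up to a term that vanishes as $p\to\infty$. Since $2-2\sqrt{1-s^2}\ge s^2$, part (b) follows.

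**The constant $b_k$.** Bernstein's inequality for $2q-1$ gives $b_k\le k$.

For the lower bound, let $T_k$ be the Chebyshev polynomial and $a=\sin(\pi/4k)$. The polynomial $T_k(a+(1-a)z)^2$ is feasible. Its derivative at $0$ has absolute value $k(1-a)/\sqrt{1-a^2}\ge k-\pi/4$.

A feasible quadratic has $2q'(0)=q(1)-q(-1)\le1$, with equality for $(1+z)^2/4$. So $b_1=1/2$. □

## S8 Proof of Theorem 4

The total variation distance between $P_\beta$ and $P_{\beta'}$ is $\arccos\langle\beta,\beta'\rangle/\pi$.

**Proof of (a).** Let $M$ be any distribution and $\varepsilon<1/3$. Let $K$ be the set of $\beta$ for which $P_\beta$ is within total variation distance $\varepsilon$ of $M$. By the triangle inequality, $\langle\beta,\beta'\rangle\ge-1/2$ for all $\beta,\beta'\in K$.

Draw $\beta,\beta'$ independently from any distribution on $K$, with mean $b$. Put $\bar s(x)=\mathbb E_\beta\,\mathrm{sign}\langle\beta,x\rangle$. At each $(x,y)$, the mean absolute deviation of the densities of $P_\beta$ is least at their median. Hence
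$$\varepsilon\ge\mathbb E_\beta\,\mathrm{TV}(P_\beta,M)\ge\tfrac12\big(1-\mathbb E|\bar s(x)|\big).$$

On $[-1/2,1]$ we have
$$\frac2\pi\arcsin t\le\frac{1+8t}9 .$$
Indeed, the right side minus the left vanishes at both endpoints, increases on $[-1/2,0]$ and is concave on $[0,1]$. Consequently
$$(1-2\varepsilon)^2\le\mathbb E\,\bar s(x)^2=\mathbb E\,\frac2\pi\arcsin\langle\beta,\beta'\rangle\le\frac{1+8\|b\|^2}9 .$$
So every point of the convex hull of $K$ has squared norm at least $(1-3\varepsilon)(2-3\varepsilon)/2$.

An estimator that knows $M$ can output the normalized shortest vector of this hull. Its correlation with every element of $K$ is at least the square root of that bound. Apply Theorem 2(b) with this competitor at level $\varepsilon+\delta$, and take $\delta$ small.

**Proof of (b).** Choose three unit vectors with pairwise angles $2\pi\varepsilon$, and label each $x$ by the majority vote of their halfspaces. Two of the halfspaces disagree exactly when one of them is outvoted, and this has probability $2\varepsilon$. So each halfspace is outvoted with probability $\varepsilon$.

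The majority distribution is thus a contamination of all three models. The average correlation of any output with the three vectors is at most the norm of their mean, which is $\sqrt{(1+2\cos2\pi\varepsilon)/3}$.

**Proof of (c).** Take $V=\{0\}$, with height $1$ for both labels. In the variable $z=y\langle\beta,x\rangle$, the density in each cell is $2\cdot1\{z>0\}$. Keep only $R(z)=2\cdot1\{0<z<1.16\}$. Then
$$\mathbb E\left[(1-R(g))\begin{pmatrix}1&g\\ g&g^2\end{pmatrix}\right]=\begin{pmatrix}0.246\ldots&-0.390\ldots\\-0.390\ldots&0.718\ldots\end{pmatrix}\succ0 .$$
Hence $\mathbb E[Rq]\le\mathbb Eq$ for every nonnegative quadratic $q$.

Since $f_c\min(q,1)\le(f_c-R)+Rq$, we get $\Delta_1\le2\,\mathbb P(g>1.16)<0.247$. Lemma 2 with small $\tau$ provides contaminations at level $1/4$. Equation (S.12), with $u=0$, shows that any guaranteed correlation is at most $o(1)$. □
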